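# How Many Leads Are Sufficient for Action? Worst-Case Limits of Short-List Policies in Search with Unreliable Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Atkinson, Kress and Lange, a searcher collects unreliable tips about a target hidden in one of $n$ cells and must decide when to engage. They show by example that three natural threshold policies are not optimal. We determine the loss of the best deterministic, memoryless policy that sees only the $k$ largest location probabilities. In the worst case over model parameters and starting states, which may be non-uniform, its cost exceeds the optimum by a factor of order $1+\sqrt{\log n/\log(k\log n)}$. The factor is asymptotic to $\sqrt{\log n/\log k}$ when $\log\log n\ll\log k\ll\log n$, and it is at least $\sqrt2-o(1)$ whenever $k=o(n)$. We also find its order for each informant reliability and cost ratio. A policy with two thresholds attains the upper bounds. If the searcher may randomize and $k=n^{o(1)}$, the best worst-case factor tends to exactly 2.

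**Keywords:** whereabouts search, optimal stopping, multihypothesis testing, performance guarantee

## 1 Introduction

A commander who must authorize a raid is rarely shown the whole intelligence picture. The briefing lists the few most likely hideouts and the confidence attached to each. This list shows where to strike and how likely a strike is to fail. It may not show whether waiting will help. If the remaining probability sits in a modest number of places, the next good tip could settle the case. If it is scattered over a whole city, the case may stay open until the target has acted.

Atkinson, Kress and Lange (2016), henceforth AKL, model the timing decision as a stopping version of whereabouts search (Kadane, 1971). With two cells, they prove that a threshold on the larger location probability is optimal. With more cells, their Examples 2 and 3 rule out thresholds on the largest probability, on its lead over the runner-up, and on the ratio of the two. These examples do not say how much such policies lose, or whether a better function of a few more cells would remove the loss.

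We answer both questions in the worst case over starting states, for deterministic policies without memory. No fixed number of cells gives a loss that is bounded over all model parameters. Guaranteeing a large factor $r$ takes $n^{(1+o(1))/r^2}$ cells, and guaranteeing any factor below $\sqrt2$ takes a constant fraction of all cells. Up to an absolute constant factor, nothing that can be done with the list improves on two thresholds.

Section 2 states the problem and reviews earlier work, and Section 3 collects basic bounds. Sections 4 and 5 construct the lower bounds, which Section 6 matches. Section 7 treats randomization. The proofs are deferred to the Appendix.

## 2 The Problem

The target occupies cell $I\in\{1,\dots,n\}$, where $n\ge3$. Tips arrive as a Poisson process of rate 1. Given $I$, each tip independently names $I$ with probability $q\in(1/n,1)$ and names each other cell with probability $b=(1-q)/(n-1)$. Put $\gamma=q/b$. The target attacks at an independent exponential time of rate $\rho>0$, which costs $\alpha>0$. At the start and after each tip, the searcher may end the search by engaging a cell. A wrong engagement costs 1.

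The state is the vector $p$ of location probabilities, with ordered entries $p_{(1)}\ge\dots\ge p_{(n)}$. The searcher always engages a most likely cell, at expected cost $\varepsilon(p)=1-p_{(1)}$. Let $J(p)$ be the expected cost of a given policy started at $p$, and let $C(p)$ be the optimal cost.

A *top-$k$ policy* engages on first entering a region whose membership is determined by $(p_{(1)},\dots,p_{(k)})$. The region may depend in any way on $n,q,\alpha,\rho$, but the same region serves all starting states. The three threshold policies above are top-2 policies.

A policy has *guarantee* $r$ if $J(p)\le rC(p)$ at every state. This corresponds to the maximum relative cost difference that AKL tabulate for their heuristics. Define
$$R_k(n,q,\alpha,\rho)=\inf\{r:\text{ some top-}k\text{ policy has guarantee }r\}.$$
We write $R_k(n,q,\alpha)$ for the supremum over $\rho$, and $R_k(n)$ for the supremum over $q,\alpha,\rho$. Clearly $R_n(n)=1$. The question is how fast the guarantee deteriorates as the list gets shorter.

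The problem belongs to sequential multihypothesis testing, where results on simple policies are mostly favorable. Baum and Veeravalli (1994) study the threshold on $p_{(1)}$. For a fixed set of hypotheses and a fixed prior, Lorden (1977) shows that thresholds on pairwise likelihood ratios are optimal up to a vanishing fraction of the cost of one observation, as that cost tends to zero. In multinomial selection with probabilities known up to relabeling, Huang et al. (2026) prove that the two largest counts suffice for asymptotic optimality as the error probability vanishes. These limits keep the number of alternatives fixed.

Naghshvar and Javidi (2013) allow many hypotheses and arbitrary priors. They bound the optimal cost and note that a blind guess can be optimal. Our Proposition 1 and Lemma A.1 adapt information and drift arguments from that work and from Burnashev (1976).

The closest work on worst-case ratios is Ma and Tzamos (2023). They treat the undiscounted purchase of information as a generalization of ski rental (Karlin et al., 1994), and obtain guarantees of 2 and $e/(e-1)$ using memory or randomization. In their problem the law of the information process is unknown. Here the searcher knows that law, and only the bottom of the list is hidden. We know of no earlier bounds on $R_k$.

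## 3 Mathematical Preliminaries

Logarithms are natural. We write $X\lesssim Y$ if $X\le AY$ for an absolute constant $A$, and $X\asymp Y$ if also $Y\lesssim X$.

### 3.1 Expected Cost

Put $\delta=1/(1+\rho)$ and $w=\alpha(1-\delta)$. Imagine that the tips continue forever, and let $p^t$ be the state after $t$ of them. A policy that plans to engage after $N\le\infty$ tips has cost $J=W+V$, where
$$W(p)=w\,\mathbf E\sum_{t<N}\delta^t,\qquad V(p)=\mathbf E\big[\delta^N\varepsilon(p^N)\big]$$
are the costs of attack and of wrong engagement. We use two facts from AKL (their equation (11) and Proposition EC.1). It is optimal to engage as soon as $C=\varepsilon$, and $C$ is concave. Since $p^t$ is a martingale, $C(p^t)$ and $\varepsilon(p^t)$ are supermartingales.

Define
$$D=q\log\gamma-(q-b),\qquad h=(\sqrt q-\sqrt b)^2,\qquad c=w/D .$$
Here $D$ measures the information in a tip, so $c$ is the price of a unit of information.

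**Proposition 1.**

*(a) At every state, $C(p)\ge\min\{\varepsilon(p),\alpha,w/h\}/768$.*

*(b) Let $\alpha\ge1$ and $K\ge2$. If a set of cells has total probability $\sigma>0$ and each of them has probability at most $\sigma/(2K)$, then*
$$C(p)\ge \frac{\sigma}{2+1/(c\log K)}.$$

*(c) If $c<1$ and $p$ has at most $K$ positive entries, then $C(p)\le c\,(2+\log(\gamma K/c))$.*

### 3.2 States That Look Alike

Our lower bounds compare a state with its most concentrated look-alike.

**Proposition 2.** *If $p_{(k)}\ge u>0$, there is a state $p^\sharp$ with the same $k$ largest probabilities and at most $2/u$ positive entries. A top-$k$ policy with guarantee $r$ waits at $p$ whenever $rC(p^\sharp)<\varepsilon(p)$.*

Appendix B proves both propositions. To exploit them, we need a search that makes little progress for a long time, although every state it visits has a look-alike that could be resolved quickly.

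## 4 The Case of Few Correct Tips

AKL show that when $n=\infty$ a cell is confirmed by its second tip. If far fewer than $\gamma$ cells have positive probability, one tip into that set is nearly conclusive. We make these two situations look alike by filling the list with $k$ *decoys*. These are cells of negligible total probability, each much more likely than an unlisted cell.

**Proposition 3.** *Fix $q,\alpha,\rho$, put $y=q/(q+\rho)$, and fix $a\in(0,1)$ with $(1-a)q\le a(1-aq)$. If $k=o(n)$, then*
$$\liminf_{n\to\infty}R_k(n,q,\alpha,\rho)\ge\min\left\{\frac{1-a}{\alpha(1-y)},\ \frac{\alpha\,(1-ay-(1-a)y^2)}{1-a}\right\}.$$

**Example 1:** Let $q=1/2$, $\alpha=3/2$ and $\rho=1/4$. These values lie in the ranges that AKL examine numerically. Give the leading cell probability $a=2/5$, so that engaging costs $0.6$. As $n\to\infty$, waiting for confirmation costs $0.5$ if the unlisted probability is concentrated and $0.7$ if it is spread out. No sequence of top-$k$ policies with $k=o(n)$ has a limiting guarantee below $7/6$.

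With a weaker informant, confirmation takes $m+1$ correct tips and the loss grows.

**Proposition 4.** *Fix an integer $m\ge1$. If $k=o(n^{1/m})$, then $\liminf_{n\to\infty}R_k(n)\ge\sqrt{m+1}$.*

Both proofs are in Appendix C.

## 5 The Case of Many Correct Tips

In a long search a fixed set of decoys fades, because the tips fail to support it. We therefore let false tips create new decoys. With $L=\log n$ and $H_n=\sum_{j\le n}1/j$, start from
$$p_j=\Big(1-\frac1L\Big)\frac1n+\frac1{LH_n\,j},\qquad j=1,\dots,n. \tag{1}$$
The second term puts a little probability at every scale. At each time, some scale contains at least $k$ cells that have been lucky enough to look like serious leads. With high probability this continues for nearly the whole time $L/D$ needed to find the target.

**Proposition 5.** *Let $x=\sqrt{L/\log(k\gamma L^8)}$. For every $\xi>0$ there is an $x_0$, depending only on $\xi$, such that whenever $x\ge x_0$ and $\alpha\ge1$,*
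$$R_k(n,q,\alpha)\ge(1-\xi)\,\alpha\,(1-e^{-x/\alpha}).$$

The proof, in Appendix D, chooses $\rho$ so that resolving a look-alike costs at most $1/x$. For large $\alpha$, a policy that engages early loses a factor of about $x$ at the look-alike. A policy that keeps waiting pays about $x$ from (1), where a blind engagement costs less than 1.

## 6 Policies with Two Thresholds

### 6.1 The Upper Bound

Put $\theta=\min\{\alpha,w/h,1/2\}$. For $j\le k$ and $\eta\in[0,1]$, consider the policy
$$\text{engage if and only if}\quad p_{(1)}\ge1-\theta\quad\text{or}\quad p_{(1)}+\dots+p_{(j)}\le\eta. \tag{2}$$
The first condition says that the information is sufficient. The second says that the leads are too weak to justify further waiting.

**Proposition 6.** *There is an absolute constant $A$ such that, for all $n,k,q,\alpha,\rho$, some policy of the form (2) has guarantee at most*
$$\min\left\{A+\sqrt{\frac{\log n}{\log 2k}},\ \ A(1+\alpha),\ \ A\left(1+\sqrt{\frac{\log n}{\log(k\gamma\log n)}}\right)\right\}.$$

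Appendix E gives the proof and explicit choices of $j$ and $\eta$.

### 6.2 The Price of a Short List

Combining the bounds gives our main result.

**Proposition 7.** *Uniformly in $n\ge3$, $1\le k\le n$, $q\in(1/n,1)$ and $\alpha>0$,*
$$R_k(n,q,\alpha)\asymp1+\min\left\{\alpha,\ \sqrt{\frac{\log n}{\log(k\gamma\log n)}}\right\}. \tag{3}$$
*If $\log\log n=o(\log k)$ and $\log k=o(\log n)$, then*
$$R_k(n)=(1+o(1))\sqrt{\log n/\log k}. \tag{4}$$

In particular, every fixed $k$ gives the same order, $R_k(n)\asymp\sqrt{\log n/\log\log n}$ for large $n$. Seeing the runner-up improves the worst case by at most a constant factor.

Equation (3) also shows when simple policies are safe up to a constant. The loss can diverge only if $\alpha\to\infty$ and $\gamma=n^{o(1)}$. In other words, the attack must be very costly and the informant very weak.

**Corollary 1.** *For fixed $r\ge1$, let $k_r(n)$ be the least $k$ with $R_k(n)\le r$. Then*
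$$\liminf_{n\to\infty}\ k_r(n)\big/n^{1/\lfloor r^2\rfloor}>0.$$
*If $r\ge A+1$, with $A$ as in Proposition 6, then $k_r(n)\le\lceil n^{1/(r-A)^2}\rceil$.*

## 7 Extension: A Searcher Who Randomizes

A *randomized top-$k$ policy* tosses a fresh coin at each decision. It engages with a probability determined by $(p_{(1)},\dots,p_{(k)})$. Let $\widetilde R_k(n)$ be the analogue of $R_k(n)$ for these policies.

**Proposition 8.** *Engaging with probability $w/(w+\varepsilon(p))$ has guarantee 2 for all parameter values. If $\log k=o(\log n)$, then $\widetilde R_k(n)\to2$.*

The upper bound carries the cost-balancing idea of Ma and Tzamos (2023) over to a random deadline. The new part is the lower bound. Knowing the informant's reliability and $n^{o(1)}$ further probabilities does not improve the limiting factor. See Appendix F.

## 8 Summary and Conclusions

We have measured how far the counterexamples of AKL extend. For deterministic, memoryless policies based on $k$ leading cells, the worst-case loss is given by (3), and two thresholds attain it. Keeping the loss bounded over all parameters requires a list whose length is a power of $n$. A coin reduces the loss to 2, and for lists of length $n^{o(1)}$ no smaller limit is possible.

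The lower bounds use non-uniform states and require one region to serve all of them. They do not cover a policy judged only from the uniform prior, tuned to one prior, or allowed to remember its history. We have not optimized the absolute constants. The leading constant for fixed $k$ and the exact limit for $k=n^\beta$ are not determined here.

---

# Appendix

## A Basic Estimates

Put $g=1+\log\gamma$. Then
$$D\asymp gh,\qquad q\log^2\gamma\lesssim gD,\qquad b\log^2\gamma\lesssim h,\qquad 0\le q-b-b\log\gamma\lesssim h. \tag{A.1}$$
Indeed, each of the four quotients is a positive continuous function of $\gamma\in(1,\infty)$ alone. Their limits at $1$ are $2,2,4,2$, and their limits at $\infty$ are $1,1,0,1$. In particular, $w/h\asymp cg$.

Let $Q_i$ be the law of a tip given $I=i$, let $U$ be the uniform law, and let $Q$ be any law with $Q(i)=b$. Then
$$\mathrm{KL}(Q_i\|U)\le D\le \mathrm{KL}(Q_i\|Q). \tag{A.2}$$
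The left side equals $q\log\gamma+\log(1-(q-b))$. Merging all cells other than $i$ shows that the right side is at least $q\log\gamma+(1-q)\log\frac{1-q}{1-b}$. Both inequalities now follow from $1-1/z\le\log z\le z-1$.

**Lemma A.1.** *Let $Y_t=(1-p^t_I)/p^t_I$ and $0<u\le v<\infty$. From any starting state, and given $I$,*
$$\mathbf E\,\#\{t:Y_t\in[u,v]\}\le\frac{\log(\gamma^2v/u)}{D},\qquad \mathbf E\,\#\{t:Y_t\ge u\}\le\frac{1+\log^+(\gamma Y_0/u)}D .$$

*Proof.* Condition on $I=i$. We may assume $Y_0>0$. A tip naming $j$ multiplies $Y_t$ by $Q(j)/Q_i(j)$, where $Q$ is the posterior mixture of the laws $Q_l$ with $l\ne i$. This factor has mean 1 and lies in $[1/\gamma,\gamma]$. By (A.2), its logarithm has mean at most $-D$.

Allowing $v=\infty$, define the nonnegative concave function
$$f(y)=\int_0^y\Big(\frac1{\max\{z,u/\gamma\}}-\frac1{\gamma v}\Big)^+dz .$$
Then $f(Y_t)$ is a supermartingale. On $[u/\gamma,\gamma v]$, $f$ is $\log y$ plus an affine function. So $f(Y_t)$ falls by at least $D$ in conditional mean whenever $Y_t\in[u,v]$. The expected number of such $t$ is therefore at most $f(Y_0)/D$. Finally, $f\le\log(\gamma^2v/u)$ and $f(y)\le1+\log^+(\gamma y/u)$. ∎

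**Lemma A.2.** *Consider a policy, possibly randomized, whose decisions depend only on the current state. Let $B\ge1$.*

*(a) If $W\le B\varepsilon$ at all states, then $W\le BC$.*

*(b) If the policy engages only where $\varepsilon\le BC$, then $V\le BC$.*

*Proof.* For (a), split the sum defining $W$ at the optimal stopping time $N^*$. The Markov property gives
$$W(p)\le w\,\mathbf E\sum_{t<N^*}\delta^t+\mathbf E\big[\delta^{N^*}W(p^{N^*})\big]\le BC(p).$$
For (b), optional stopping gives $V(p)\le B\,\mathbf E[C(p^N);N<\infty]\le BC(p)$. ∎

Appendices C, D and F also use clock time $s$. Given $I$, the numbers $S_j(s)$ of tips naming each cell $j$ are independent Poisson processes. The rate is $q$ for $j=I$ and $b$ otherwise.

## B Propositions 1 and 2: Cost Bounds and Look-Alikes

**Proposition 1(a).** Let $m=\lfloor\min\{1/(32h),\,1/(2(1-\delta))\}\rfloor$, so that $\delta^m\ge1/2$. Write $\mathbf P_i$ for the law of the tips when $I=i$. Distinct $Q_i$ and $Q_j$ have Hellinger affinity $1-h$. On the first $m$ tips, the total variation distance between $\mathbf P_i$ and $\mathbf P_j$ is thus at most $\sqrt{1-(1-h)^{2m}}\le1/4$.

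Take any policy. If $\mathbf P_1(N>m)\ge1/3$, then $\mathbf P_i(N>m)\ge1/12$ for all $i$. Hence
$$W\ge w(m+1)/24\ge\min\{w/(768h),\ \alpha/48\}.$$
Otherwise, let $E_i$ be the event that $N\le m$ and the chosen cell is not $i$. For all but at most one $i$ we have $\mathbf P_1(E_i)\ge1/3$, and so $\mathbf P_i(E_i)\ge1/12$. Hence $V\ge\varepsilon(p)/24$. ∎

**Proposition 1(b).** Run the optimal policy and condition on $I$ lying in the given set. Let $z$ be the conditional expected cost, so that $C(p)\ge\sigma z$. Let $M$ be the number of tips received before the search ends. Then $w\,\mathbf EM\le z$. Since $\alpha\ge1$, the target is caught with probability at least $1-z$.

Now consider a second experiment with the same law of $I$, the same attack time and the same decision rule, but with uniform tips. There the target is caught with probability at most $1/(2K)$. By Wald's identity and (A.2), the relative entropy of $I$ and the search record, in the first experiment against the second, is at most $D\,\mathbf EM\le z/c$. The data-processing inequality gives
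$$z/c\ge(1-z)\log 2K-\log2 .$$
Thus $z\ge\log K/(\log 2K+1/c)$. The claim follows because $\log2K\le2\log K$. ∎

**Proposition 1(c).** Engage as soon as $\varepsilon\le c$, so that $V\le c$. While this policy waits, $Y_t>c$. Also $Y_0\le1/p_I$ and $\mathbf E\log(1/p_I)\le\log K$. Lemma A.1 gives $W\le w\,\mathbf EN\le c(1+\log(\gamma K/c))$. ∎

**Proposition 2.** Keep the $k$ largest entries. Repack the remaining probability into cells of probability $p_{(k)}$ and at most one smaller cell. This needs no more cells than $p$ used, and leaves at most $1/u+1\le2/u$ positive entries. A top-$k$ policy that engages at $p$ also engages at $p^\sharp$, where it pays $\varepsilon(p)$. ∎

## C Propositions 3 and 4: Fixed Decoys

We treat two regimes together. In both, $\alpha$ and $y=q/(q+\rho)$ stay fixed as $n\to\infty$.

* **Regime I.** The parameters are those of Proposition 3, and $m=1$.
* **Regime II.** The integer $m$ is fixed, $k=o(n^{1/m})$, $a=0$, and $\gamma=\max\{(kn^{1/m})^{1/2},\,n^{2/(2m+1)}\}$. Here $\gamma^m=o(n)$ and $q\to0$.

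In both regimes, $k=o(\gamma)$ and $n=o(\gamma^{m+1})$.

Start from the following state. Cell 1 has probability $a$. Each of $k$ decoys has probability $u_0=(k\gamma)^{-1/2}$. The remaining *background* cells share the rest equally. Put $u=u_0(k/\gamma)^{1/4}$. Then $ku_0\to0$ and $\gamma u\to\infty$.

Let $\tau$ be the time of the first correct tip if $I=1$, and of the $(m+1)$th correct tip otherwise.

**Lemma C.1.** *There is a sequence $\zeta\to0$ for which $G=\{p:p_{(1)}\le a+\zeta,\ p_{(k)}\ge u\}$ has the following properties.*

*(a) With probability $1-o(1)$, the state lies in $G$ at all times before $\tau$.*

*(b) Uniformly over $p\in G$, $C(p^\sharp)\le\alpha(1-y)+o(1)$.*

*Proof.* (a) Given $I$, the variable $q\tau$ has a gamma law of shape at most $m+1$ and is independent of the false tips. We discard three events.

* The target is a decoy. This has probability $ku_0=o(1)$.
* Cell 1 or a decoy receives a false tip before $\tau$. This has probability at most $(k+1)b\,\mathbf E\tau=O(k/\gamma)=o(1)$.
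* Some cell receives $m+1$ false tips before $\tau$. This has probability at most $n\,\mathbf E(b\tau)^{m+1}=O(n/\gamma^{m+1})=o(1)$.

The location probabilities are proportional to the weights $p_j\gamma^{S_j(s)}$, whose sum is at least 1. Before $\tau$, cell 1 and the decoys keep their weights, and each background cell has at most $m$ tips.

In Regime II, all weights are therefore uniformly $o(1)$. In Regime I, a background cell with one tip has weight $v+o(1)$, where $v=(1-a)q/(1-q)$. The total weight is then at least $1+v-o(1)$, so that cell has probability at most
$$\frac{v}{1+v}+o(1)=\frac{(1-a)q}{1-aq}+o(1)\le a+o(1).$$
This proves the bound on $p_{(1)}$.

The target's weight before $\tau$ is $O(1)$. The total weight of the other cells is nondecreasing in time. Given $I$ and $\tau$, its mean at time $\tau$ is at most $e^{q\tau}$, so it is bounded in probability. With probability $1-o(1)$, the total weight therefore stays below $(\gamma/k)^{1/4}$ before $\tau$. Every decoy then keeps probability at least $u$.

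(b) From $p^\sharp$, wait for the first tip that names a cell of positive probability, and engage that cell. The attack comes first with probability at most $1-y$. The tip is false with probability at most $(2/u)b/q=o(1)$. ∎

Take a top-$k$ policy with guarantee $r$. If it engages somewhere in $G$, then Proposition 2 and part (b) give
$$r\ge\frac{1-a}{\alpha(1-y)}-o(1).$$
Otherwise, by part (a), it waits until $\tau$ with probability $1-o(1)$. Its cost from our starting state is then at least
$$\alpha\,(1-\mathbf Ee^{-\rho\tau})-o(1)=\alpha\,(1-ay-(1-a)y^{m+1})-o(1),$$
whereas $C\le1-a$ there. Regime I now gives Proposition 3.

In Regime II, choose $\alpha$ so that $\alpha(1-y)=(m+1)^{-1/2}$. This gives
$$\liminf R_k(n)\ge\frac{1+y+\dots+y^m}{\sqrt{m+1}}.$$
Letting $y\uparrow1$ proves Proposition 4. ∎

## D Proposition 5: Decoys at Every Scale

Fix $\xi\in(0,1/4)$ and let the parameters vary in any way such that $x\to\infty$. Then $L\to\infty$ and $\log(k\gamma L)=o(L)$. Put $T=(1-3\xi)L/D$.

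**Lemma D.1.** *Starting from (1), with probability $1-o(1)$ the state satisfies $p_{(1)}\le\xi$ and $p_{(k)}\ge1/(kL^6)$ throughout $[0,T]$.*

*Proof.* Let $\Lambda_j(s)=\gamma^{S_j(s)}e^{-(q-b)s}$. This is the likelihood ratio of rate $q$ against rate $b$ for cell $j$. With $p_j$ as in (1), put $Z(s)=\sum_jp_j\Lambda_j(s)$. The probability of cell $j$ at time $s$ is $p_j\Lambda_j(s)/Z(s)$.

*Step 1: the target.* The cells $j<n/L$ have total prior probability at most $2/L$, and all other cells have $p_j\le2/n$. So $p_I\le2/n$ with probability $1-o(1)$.

Given $I$, the process $\log\Lambda_I(s)-Ds$ is a centered martingale. By (A.1), its variance at time $T$ is $qT\log^2\gamma\lesssim gL=o(L^2)$. Kolmogorov's inequality gives
$$\mathbf P\Big(\sup_{s\le T}\Lambda_I(s)>n^{1-2\xi}\Big)=o(1). \tag{D.1}$$

*Step 2: the denominator.* Given $I$, the sum $\sum_{j\ne I}p_j\Lambda_j$ is a nonnegative martingale of mean at most 1. It ever exceeds $L$ with probability at most $1/L$.

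Moreover, $Z$ is the density process of the tips relative to the law under which every cell has rate $b$. Stopping when $Z$ first falls to $1/L$ shows that this happens by time $T$ with probability at most $1/L$. Together with Step 1, we have with probability $1-o(1)$ that
$$1/L\le Z(s)\le2L\qquad\text{for all }s\le T. \tag{D.2}$$

*Step 3: no strong leader.* By Steps 1 and 2, with probability $1-o(1)$ the target's cell has probability at most $2Ln^{-2\xi}<\xi$ throughout $[0,T]$. At the first time that $p_{(1)}>\xi$, the leader is the target's cell with conditional probability above $\xi$. Hence this time occurs by $T$ with probability at most $o(1)/\xi=o(1)$.

*Step 4: $k$ leads at all times.* Cover $[0,T]$ by windows $[s,s+1/h]$ with $s\le T$. By (A.1), $O(L)$ windows suffice. Fix one of them. Let $\mathbf P^q$ and $\mathbf P^b$ denote the laws of a single cell with rates $q$ and $b$.

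Since $\Lambda$ is a likelihood ratio, $\mathbf P^q(\Lambda(s)<1/4)\le1/4$. By (D.1), the interval $[1/4,n^{1-2\xi}]$ therefore contains $\Lambda(s)$ with $\mathbf P^q$-probability at least $1/2$. At most $2L$ dyadic intervals cover it. So some $v\in[1/4,n^{1-2\xi}]$ satisfies $\mathbf P^q(v\le\Lambda(s)<2v)\ge1/(4L)$. Changing measure gives
$$\mathbf P^b(\Lambda(s)\ge v)\ge1/(8Lv).$$

Under $\mathbf P^b$, the process $\log\Lambda$ has independent increments, drift $-(q-b-b\log\gamma)$ and variance rate $b\log^2\gamma$. By (A.1), its drift and variance over the window are bounded by absolute constants. Kolmogorov's inequality gives an absolute $a_0>0$ such that, with probability at least $1/2$ and independently of $\Lambda(s)$, we have $\Lambda\ge a_0\Lambda(s)$ throughout the window.

Call a cell $j\ne I$ *lucky* if $\Lambda_j\ge a_0v$ throughout the window. Given $I$, the cells are lucky independently, each with probability at least $1/(16Lv)$. Put $M=\lceil16kL^2v\rceil+1$. For large $x$ we have $M\le17kL^2v\le n$.

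The number of lucky cells among $1,\dots,M$ is binomial with mean at least $kL$. By Chernoff's bound, it is below $k$ with probability at most $e^{-L/8}$. Since $H_n\le2L$, each of these cells has $p_j\ge1/(2L^2M)$. On the event (D.2), a lucky one has probability at least
$$\frac1{2L^2M}\cdot\frac{a_0v}{2L}\ge\frac{a_0}{68kL^5}\ge\frac1{kL^6}$$
at all times in the window up to $T$. A union bound over the $O(L)$ windows finishes the proof. ∎

To prove Proposition 5, choose $\rho$ so that $c=x/L$. This is possible because the required value of $w$ satisfies
$$w=cD\le c\log\gamma\le1/x<\alpha.$$
For large $x$ we have $1/L\le c<1$. If $p_{(k)}\ge1/(kL^6)$, Proposition 1(c) then gives
$$C(p^\sharp)\le c\,(2+\log(2k\gamma L^7))\le c\log(k\gamma L^8)=1/x .$$

Suppose a top-$k$ policy has guarantee $r<(1-\xi)x$. By Proposition 2, it waits at all the states described in Lemma D.1. Started from (1), it therefore waits until $T$ with probability $1-o(1)$. We have $C\le1$ and $\rho T\ge wT/\alpha=(1-3\xi)x/\alpha$. Hence, for large $x$,
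$$r\ge(1-o(1))\,\alpha(1-e^{-\rho T})\ge(1-4\xi)\,\alpha(1-e^{-x/\alpha}),$$
where the last step uses the concavity of $1-e^{-z}$.

The final bound also holds when $r\ge(1-\xi)x$, because $x\ge\alpha(1-e^{-x/\alpha})$. Replacing $\xi$ by $\xi/4$ completes the proof. ∎

## E Propositions 6 and 7 and Corollary 1: Matching Bounds

In Sections E.1–E.3, all $O(\cdot)$ constants are absolute. By Proposition 1(a), every state with $\varepsilon\le\theta$ has $\varepsilon\le768\,C$. The same proposition shows that engaging at once, which is (2) with $\eta=1$, has guarantee $768/\theta$.

Call a state *clear* if $\theta<\varepsilon\le1/2$, and *murky* if $\varepsilon>1/2$. From $p$, a murky state is ever reached with probability at most $2\varepsilon(p)$.

Split the clear states into layers $u<\varepsilon\le\min\{2u,1/2\}$ with $u=\theta,2\theta,4\theta,\dots$. A layer is reached with probability at most $\varepsilon(p)/u$. At each visit, the leader is the target's cell with conditional probability at least $1/2$, and in that case $Y_t\in[u,4u]$. By Lemma A.1, the expected number of visits from the first one on is at most $2\log(4\gamma^2)/D\le4g/D$. Summing over the layers gives
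$$\text{contribution of clear states to }W(p)\ \le\ 8cg\,\varepsilon(p)/\theta. \tag{E.1}$$
If $\theta=w/h$, this is $O(\varepsilon(p))$.

### E.1 One Threshold

Let $\eta=0$. If $\theta=\alpha$, then $W\le\alpha<\varepsilon$ wherever the policy waits. Otherwise the murky states contribute at most $2\alpha\varepsilon(p)$ to $W(p)$. The clear states contribute $O(\varepsilon(p))$ if $\theta=w/h$, and there are none if $\theta=1/2$. In all cases, Lemma A.2 gives the guarantee $O(1+\alpha)$.

We now have a bounded guarantee if $\alpha<1$ or $\theta=1/2$. For the rest of the proof, assume that $\alpha\ge1$ and $\theta=w/h<1/2$. Then $cg\asymp\theta$.

Let $\varepsilon=\varepsilon(p)>\theta$, and let cell 1 be the leader. While the policy waits, $Y_t>\theta$. Lemma A.1 gives
$$D\,\mathbf EN\le1+p_1\log\frac{\gamma\varepsilon}{p_1\theta}+\sum_{i\ne1}p_i\log\frac{\gamma}{p_i\theta}\le g+1+\frac\varepsilon\theta+2\varepsilon\log\frac1\theta+\varepsilon\log n .$$
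Here we used $\sum_{i\ne1}p_i\log(1/p_i)\le\varepsilon\log(n/\varepsilon)$. Multiplying by $c$, and using $cg\lesssim\theta<\varepsilon$ and $\theta\log(1/\theta)\le1$, we get $W\le(c\log n+O(1))\varepsilon$. By Lemma A.2, this policy also has guarantee $c\log n+O(1)$.

### E.2 Two Thresholds

Take $j\le k$ and a real number $z\ge2$. Put $\eta=1/(4z)$ and $\ell=\log(jz)$.

Suppose the second condition in (2) holds. The cells outside the top $j$ then have total probability $\sigma\ge1-\eta$, and each has probability at most $\eta/j\le\sigma/(2jz)$. Proposition 1(b) gives
$$\varepsilon\le\Big(1+\frac1z\Big)\Big(2+\frac1{c\ell}\Big)C .$$

Next, consider a murky state at which the policy waits. The top $j$ cells carry probability above $\eta$, so those with probability at least $\eta/(2j)$ carry more than $\eta/2$. If the target is in one of them, then $Y_t\in[1,8jz]$. By Lemma A.1, applied from the first murky state, murky states contribute at most
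$$2\varepsilon(p)\cdot\frac2\eta\cdot c\log(8jz\gamma^2)$$
to $W(p)$. With (E.1) and Lemma A.2, the policy has guarantee
$$\frac{1+1/z}{c\ell}+O(1+zc\ell+z\theta). \tag{E.2}$$

### E.3 Choice of Parameters

Suppose first that $c\log2k>1/2$. Take $z=2$ and the least $j$ with $c\log2j>1/2$. Then $1/2<c\ell\le1/2+c\log2=O(1)$, so (E.2) is bounded.

Otherwise take $j=k$, and let $z\ge2$ solve $cz\log(kz)=1$. If $z\theta\le768$, then (E.2) is $z+O(1)$. If $z\theta>768$, then engaging at once has guarantee below $z$. The best of our three policies therefore has guarantee $M+O(1)$, where
$$M=\min\{z,\ c\log n,\ 768/\theta\}.$$
Multiplying the terms in pairs gives
$$M^2\le\frac{\log n}{\log(kz)}\le\frac{\log n}{\log2k},\qquad M^2\lesssim\frac{\log n}g .$$
Also, either $z\le(\log n)^{1/4}$ or $\log z\ge\frac14\log\log n$. In both cases $M^2\lesssim\log n/\log\log n$. Adding these estimates gives $M^2\log(k\gamma\log n)\lesssim\log n$. Together with the guarantee $O(1+\alpha)$, this proves Proposition 6. ∎

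### E.4 Proposition 7 and Corollary 1

The upper bounds in (3) and (4) follow from Proposition 6.

For the lower bound in (3), note that the square root there lies between $x$ and $\sqrt8\,x$. Apply Proposition 5 with $\xi=1/2$, and use $\alpha(1-e^{-x/\alpha})\ge(1-1/e)\min\{\alpha,x\}$. If $\alpha<1$ or $x<x_0$, the right side of (3) is bounded and $R_k\ge1$ suffices.

For the lower bound in (4), take $\gamma=2$ and let $\alpha\to\infty$ in Proposition 5. Under the stated assumptions, $x\sim\sqrt{\log n/\log k}\to\infty$.

The first claim of Corollary 1 follows from Proposition 4, applied along subsequences with $m=\lfloor r^2\rfloor$, because $\sqrt{m+1}>r$. The second follows from the first bound in Proposition 6. ∎

## F Proposition 8: Randomized Policies

**Upper bound.** The engagement probability $\phi=w/(w+\varepsilon)$ satisfies $\phi\varepsilon=(1-\phi)w$. Each decision thus contributes equally to $V$ and $W$, so $W=V$. Since $\varepsilon(p^t)$ is a supermartingale, $V\le\varepsilon$. Lemma A.2(a) gives $W\le C$, and hence $J\le2C$.

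**Lower bound.** Fix $1<r<r'<2$. Choose the following constants in order:

* $\alpha\ge1$ with $2\alpha/(1+\alpha)>r$;
* $\kappa>0$ so small that $r'\kappa<1$ and $r'(1+\kappa/\alpha)-1\le1-r'\kappa$;
* an integer $m$ with $2\alpha/(1+\alpha)-\alpha y^{m+1}>r$, where $y=1/(1+\kappa/\alpha)$.

Since $k=o(n^{1/m})$, we may use Regime II of Appendix C, with $\rho=\kappa q/\alpha$. Suppose that for infinitely many $n$ some randomized top-$k$ policy has guarantee $r$.

We first bound its engagement probability $\phi$ at a state $p\in G$. At $p^\sharp$, a tip names a cell of positive probability with chance $\pi=q(1+o(1))$. Any other tip leaves the state unchanged. Therefore
$$J(p^\sharp)\ge\phi\,\varepsilon(p)+(1-\phi)\big(w+\delta(1-\pi)J(p^\sharp)\big).$$
Uniformly on $G$, we have $J(p^\sharp)\le r\kappa+o(1)$ by Lemma C.1(b), and $\varepsilon(p)=1-o(1)$. Also $w=\kappa q(1-o(1))$ and $1-\delta(1-\pi)\le\rho+\pi$. For large $n$ it follows that
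$$\phi+(1-\phi)\kappa q\le r'\kappa\,\big(\phi+(1-\phi)q(1+\kappa/\alpha)\big).$$
By the choice of $\kappa$, this forces $\phi\le\kappa q$ throughout $G$.

Now start from the decoy state of Appendix C. Realize the coins as independent uniform variables, with engagement when the variable is at most $\phi$. Let $E$ be the event that all the variables for decision times before the attack exceed $\kappa q$. Summing a geometric series gives
$$\mathbf P(E)=\frac{(1-\kappa q)\rho}{\rho+\kappa q}\to\frac1{1+\alpha}.$$

The attack precedes $\tau$ with probability $1-y^{m+1}$. By Lemma C.1(a), the state therefore stays in $G$ until the attack with probability at least $1-y^{m+1}-o(1)$.

Charge $\alpha$ for an attack and $\varepsilon$ for an engagement, so that the mean charge is $J$. If the state stays in $G$ until the attack, the charge is at least $1-o(1)$. If $E$ also occurs, the charge is $\alpha$. Hence, for large $n$,
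$$J\ge1+\frac{\alpha-1}{1+\alpha}-\alpha y^{m+1}-o(1)>r .$$
Since $C\le1$, this contradicts the guarantee. As $r<2$ was arbitrary, $\widetilde R_k(n)\to2$. ∎
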